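\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\PPL}{\mathrm{PPL}}
\newcommand{\WER}{\mathrm{WER}}

\begin{document}

\title{Length-Independent Error Bounds for Sequence Recognition: Cross-Entropy per Token Controls the Word Error Rate up to a Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequence models are trained and compared by their cross-entropy per token, whereas recognizers are judged by their word error rate. The known bounds for the model-based Bayes decision rule involve the Kullback--Leibler divergence of the whole sequence, and so become vacuous for long sequences. This work proves a bound that does not depend on the length. It holds for the Levenshtein distance, for an arbitrary true distribution and for an arbitrary language model, provided that the emission distributions of the model are linearly independent. If $\delta$ is the divergence per position, the error is at most $3E_*^\tau+O(\sqrt{\delta/\tau})$, where $E_*^\tau$ is the position-wise Bayes error when a fraction $\tau$ of the future observations is masked. The factor three and the exponent of $\delta$ are optimal, and the masking cannot be omitted in general. For stationary speech, the bound holds asymptotically with the ordinary Bayes word error rate. For a perfect acoustic model and the Hamming distance, we also determine the cost of omitting both the factor and the masking: the known bound for low Bayes error conditions improves by a factor of order $\sqrt N$ for sequences of length $N$, and this order is tight.
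\end{abstract}

\section{Introduction}
A statistical speech recognizer outputs the transcript with the smallest expected number of errors. Ideally, the expectation is taken under the true distribution. In a real system, it is taken under a model, which combines a language model (LM) with an acoustic model (AM). Classification error bounds, as introduced by Ney \cite{ney}, measure the cost of this substitution.

The quality of the model is usually reported as a cross-entropy (CE) per token or, for the LM, as a perplexity (PPL) \cite{jelinek}. Experiments have repeatedly found that PPL predicts the word error rate (WER), both for count-based LMs \cite{klakow} and in current systems \cite{zeineldeen}. The corresponding theoretical question is whether a nearly optimal CE per token forces a nearly optimal WER.

For a single decision, the tight relation between the Kullback--Leibler (KL) divergence and the excess error was found in \cite{schluter,nussbaum} and refined for low Bayes error in \cite{yang24}. Yang, Eminyan, Schl\"uter and Ney \cite{yang25} extended the refined bound to sequences and used it to discuss PPL and WER. Their analysis leaves two gaps. First, it involves the divergence of the \emph{whole} sequence. For $N$ tokens, it gives no information once the excess CE per token is above $(\log 2)/N$. Second, it replaces the Levenshtein distance by the Hamming distance.

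This work addresses both gaps without restricting the memory or the form of the LM. The contributions are the following.
\begin{itemize}
\item A length-independent bound on the Levenshtein error of the model-based decision rule, valid for every true distribution (Theorem~\ref{thm:main}).
\item A proof that its factor three is optimal. A model whose excess CE per token tends to zero can nearly triple the Bayes error (Theorem~\ref{thm:three}).
\item For a perfect AM, an improvement of the bound of \cite{yang25} by a factor of order $\sqrt N$, with a matching construction (Theorems~\ref{thm:sqrt} and~\ref{thm:code}).
\end{itemize}
The consequences for PPL and WER are derived in Section~\ref{sec:ppl}.

\section{Statistical Measures}
\subsection{True and Model Distributions}
Let $C=C_1^N$ be a sequence of labels from a finite set $\mathcal C$, and let $X=X_1^N$ be a sequence of observations from a finite set $\mathcal X$. A position $n$ may be a frame, a word or a segment of several frames. The true distribution $pr$ of $(C,X)$ is arbitrary. The model has the form
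\begin{equation}\label{eq:model}
q(c_1^N,x_1^N)=q(c_1^N)\prod_{n=1}^N W(x_n|c_n).
\end{equation}
The prior $q(c_1^N)$ is also arbitrary. It contains the LM and any pronunciation or duration model.

We assume that the emission distributions $W(\cdot|c)$ are linearly independent. Equivalently, there is a finite $\Gamma$ such that
\begin{equation}\label{eq:gamma}
\sum_c|z(c)|\le\Gamma\sum_x\Big|\sum_c z(c)W(x|c)\Big|\qquad\text{for all }z\in\mathbb R^{\mathcal C}.
\end{equation}
For example, suppose that under $W$ some classifier recognizes every label from one observation with error at most $\epsilon<1/2$. Its confusion matrix is diagonally dominant, and one can take $\Gamma=1/(1-2\epsilon)$, whatever the size of $\mathcal C$.

Logarithms are natural. We write
\[
D=\KL(pr\,\|\,q),\qquad \delta=D/N,
\]
and assume $D<\infty$. Thus $\delta$ is the CE per position minus its smallest possible value. The total variation distance $\TV$ is half the $\ell_1$ distance, so Pinsker's inequality reads $2\TV^2\le\KL$.

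\subsection{Error Measures and Decision Rules}
A map $T$ turns a label string into a transcript, and a metric $d$ counts errors. Two cases are treated together.
\begin{itemize}
\item \emph{Levenshtein case.} $T(u)$ is a string of at most $\ell|u|$ words from a finite vocabulary, and $d$ is the Levenshtein distance. Cutting a label string causes at most $\sigma$ errors, that is, $d(T(uv),T(u)T(v))\le\sigma$. This covers removing blanks, merging repeated labels, and looking up words between boundary marks in a lexicon. The recognizer knows neither the number of words nor their alignment.
\item \emph{Hamming case.} $T$ is the identity, $d$ is the Hamming distance, one label is output per position, $\ell=1$ and $\sigma=0$. This is the setting of \cite{yang25}.
\end{itemize}
In both cases, concatenating outputs $y_1,\dots,y_N$ gives
\begin{equation}\label{eq:concat}
d\big(T(c_1^N),y_1\cdots y_N\big)\le\sigma N+\sum_n d\big(T(c_n),y_n\big).
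\end{equation}

The error of a decision rule $y(X)$ is $\frac1N\Ex\,d(T(C),y(X))$, and its minimum is the Bayes error $E_*$. The model-based decision rule, also called minimum Bayes risk decoding, is
\begin{equation}\label{eq:mbr}
y_q(X)\in\argmin_y\sum_{c_1^N}q(c_1^N|X)\,d\big(T(c_1^N),y\big).
\end{equation}
Its error is $E_q$, and the error mismatch is $\Delta_q=E_q-E_*$.

\subsection{Bayes Error under Masking}
Fix $\tau\in[0,1]$. Let $A\subseteq\{1,\dots,N\}$ contain each position with probability $1-\tau$, independently of the other positions and of all other variables. Positions outside $A$ are called masked. The context of position $n$ is
\[
U_n=\big(X_1^{n-1},\ \{(j,X_j):j\in A,\ j>n\}\big).
\]
It consists of the whole past and the unmasked part of the future. Define
\begin{equation}\label{eq:masked}
E_*^\tau=\sigma+\frac1N\sum_n\min_{\varphi_n}\Ex\,d\big(T(C_n),\varphi_n(U_n,X_n)\big),
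\end{equation}
where $\varphi_n$ outputs at most $\ell$ words. This quantity depends on the true distribution only. In the Hamming case, $E_*^0=E_*$, and $E_*^1$ is the error of the best streaming recognizer. For small $\tau$, a small $E_*^\tau$ means that the low Bayes error condition survives the loss of a few observations.

\section{Error Bounds for Long Sequences}
\subsection{Existing Error Bounds}
In the Hamming case with Bayes error at most $t<1/2$, the bound of \cite{yang24,yang25} reads $D\ge h_t(\Delta_q)$. The function $h_t$ never exceeds $\log2$, and for $\Delta<1-2t$ it is within a factor of two of $\Delta^2/(\Delta+2t)$. The factorization \eqref{eq:model} was used in \cite{yang26} to analyze unsupervised training with an exact LM. The constant in that bound grows with $N$.

Without an assumption such as \eqref{eq:gamma}, a length-independent bound is impossible. Let the labels $0$ and $1$ be homophones, $W(\cdot|0)=W(\cdot|1)$. Let the true sequence always be $0^N$, observed through $W$, and set $q(0^N)=1/3$ and $q(1^N)=2/3$. Then $D=\log3$ and $E_*^\tau=0$, but $E_q=1$. The same numbers, used as posterior probabilities, rule out such a bound for unconstrained direct models $q(c_1^N|X)$.

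The closest results come from the theory of denoising, where the true channel is known and memoryless and the loss is additive. Inverting the channel matrix is a basic tool there \cite{dude}. Moon and Weissman \cite{moon} and Yan et al.\ \cite{yan} bound the excess loss by the divergence per symbol for filters that are causal or have a fixed look-ahead. These bounds do not apply to \eqref{eq:mbr}, which uses the entire utterance. For non-causal estimators, the identities of \cite{verdu,gorle} control an integral over noise levels, but not the loss at a given level.

Our proof uses two further ideas from this literature. A sequence that explains the observations through the channel shares the local statistics of the source. This was shown asymptotically for lossy compressors of stationary sources in \cite{wo,song}, where it leads to a factor of two. Randomly perturbing the input of a denoiser, so that its loss can be estimated, is due to Ordentlich \cite{ordentlich}.

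\subsection{A Length-Independent Error Bound}
Besides \eqref{eq:mbr}, we consider two other ways to use the model. The maximum a posteriori (MAP) rule outputs $T(\hat C)$ with $\hat C\in\argmax_{c_1^N} q(c_1^N,X)$. The \emph{masked rule} draws $A$ and concatenates outputs $y_n$ of at most $\ell$ words, where $y_n$ minimizes $\sum_c q(C_n=c\,|\,U_n,X_n)\,d(T(c),y_n)$. Their errors are denoted by $E_{\rm MAP}$ and $E_{\rm mask}$.

\begin{theorem}\label{thm:main}
Let $pr$ be arbitrary, let $q$ satisfy \eqref{eq:model} and \eqref{eq:gamma}, and let $0<\tau\le1$. With $\eta(z)=\ell(1+\Gamma)\sqrt{2z/\tau}$,
\begin{align}
E_q&\le 3E_*^\tau+2\eta(\delta),\label{eq:main}\\
E_{\rm MAP}&\le 2E_*^\tau+\eta\big(\delta+H(C|X)/N\big),\label{eq:map}\\
E_{\rm mask}&\le E_*^\tau+2\eta(\delta),\label{eq:mask}
\end{align}
where $H(C|X)$ is the true conditional entropy. The alphabets and $W$ may depend on $n$. For $\tau=1$, $W$ may also depend on $x_1^{n-1}$, provided that \eqref{eq:gamma} holds for every history.
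\end{theorem}

The difficulty is that the true and model posteriors need not be close, even at a single position and even when $\delta\to0$. Theorem~\ref{thm:three} will show this. We therefore compare the true labels and a sample from the model posterior through the masked contexts only.

For a label sequence $C'$ that is jointly distributed with $X$, let
\[
J(C')=\KL\big(\law(C',X)\,\|\,q\big).
\]
In particular, $J(C)=D$. For a distribution $\alpha(c,u)$, write $(\alpha\otimes W)(c,u,x)=\alpha(c,u)W(x|c)$, and set
\[
\epsilon_n(C')=\TV\big(\law(C'_n,U_n,X_n),\ \law(C'_n,U_n)\otimes W\big).
\]

\begin{lemma}\label{lem:chain}
$\sum_n\epsilon_n(C')\le\sqrt{NJ(C')/(2\tau)}$.
\end{lemma}
\begin{proof}
Fix $A$. Apply the chain rule to $J(C')$, revealing first $C'$, then $X_A=(X_j)_{j\in A}$, and then the masked observations from left to right. Under $q$, each masked observation has conditional distribution $W(\cdot|C'_n)$. Dropping the nonnegative terms for $C'$ and $X_A$ gives
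\[
J(C')\ge\sum_{n\notin A}\Ex\,\KL\big(\law(X_n|C',X_A,X_1^{n-1})\,\|\,W(\cdot|C'_n)\big).
\]
For $n\notin A$, knowing $(X_A,X_1^{n-1})$ is the same as knowing $U_n$. By convexity, the $n$-th term does not increase when the conditioning on $C'$ is reduced to $C'_n$. Hence $J(C')\ge\sum_{n\notin A}k_n(A)$, where
\[
k_n(A)=\Ex\big[\KL\big(\law(X_n|C'_n,U_n)\,\|\,W(\cdot|C'_n)\big)\,\big|\,A\big].
\]
Now $k_n(A)$ depends only on the part of $A$ to the right of $n$. It is therefore independent of the event $n\notin A$, which has probability $\tau$. Averaging over $A$ and applying Pinsker's inequality,
\[
J(C')\ge\tau\sum_n\Ex\,k_n(A)\ge2\tau\sum_n\epsilon_n(C')^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $\varphi$ be the concatenation of the optimal outputs $\varphi_n(U_n,X_n)$ in \eqref{eq:masked}. By \eqref{eq:concat},
\begin{equation}\label{eq:ref}
\Ex\,d(T(C),\varphi)\le NE_*^\tau .
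\end{equation}
The next lemma shows that $\varphi$ is almost as close to \emph{every} label sequence with small $J$.

\begin{lemma}\label{lem:transfer}
If $J(C')\le Nz$ and $z\ge\delta$, then $\Ex\,d(T(C'),\varphi)\le N\big(E_*^\tau+\eta(z)\big)$.
\end{lemma}
\begin{proof}
Fix $n$. Put $\alpha=\law(C_n,U_n)$, $\alpha'=\law(C'_n,U_n)$ and $e_n=\epsilon_n(C)+\epsilon_n(C')$. The $(u,x)$-marginals of $\alpha\otimes W$ and $\alpha'\otimes W$ are within $\epsilon_n(C)$ and $\epsilon_n(C')$, respectively, of the same distribution $\law(U_n,X_n)$. So they are within $e_n$ of each other. Apply \eqref{eq:gamma} to $\alpha(\cdot,u)-\alpha'(\cdot,u)$ and sum over $u$. This gives $\TV(\alpha,\alpha')\le\Gamma e_n$. By the triangle inequality,
\[
\TV\big(\law(C_n,U_n,X_n),\ \law(C'_n,U_n,X_n)\big)\le(1+\Gamma)e_n .
\]
The function $d(T(c),\varphi_n(u,x))$ takes values in $[0,\ell]$. Its expectations under these two laws thus differ by at most $\ell(1+\Gamma)e_n$. Lemma~\ref{lem:chain} gives $\sum_ne_n\le N\sqrt{2z/\tau}$, and the claim follows from \eqref{eq:concat}.
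\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $X$, draw $C'$ from $q(\cdot|X)$, independently of $C$ and $A$. Then $J(C')$ is the divergence between the true and model distributions of $X$, which is at most $D$. By the definition of $y_q$,
\[
\Ex\big[d(T(C'),y_q)\,\big|\,X,A\big]\le\Ex\big[d(T(C'),\varphi)\,\big|\,X,A\big].
\]
As in the analysis of minimum distance estimators \cite{yatracos}, the triangle inequality now yields
\begin{align*}
NE_q&\le\Ex\,d(T(C),\varphi)+\Ex\,d(\varphi,T(C'))+\Ex\,d(T(C'),y_q)\\
&\le\Ex\,d(T(C),\varphi)+2\,\Ex\,d(T(C'),\varphi).
\end{align*}
With \eqref{eq:ref} and Lemma~\ref{lem:transfer}, this proves \eqref{eq:main}.

The MAP sequence is a function of $X$ and satisfies $q(\hat C,X)\ge q(C,X)$. Therefore
\[
J(\hat C)=\Ex\log\frac{pr(X)}{q(\hat C,X)}\le\Ex\log\frac{pr(X)}{q(C,X)}=D+H(C|X).
\]
Lemma~\ref{lem:transfer}, \eqref{eq:ref} and the triangle inequality through $\varphi$ give \eqref{eq:map}.

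For \eqref{eq:mask}, let $\tilde\alpha(c,u)=\Pr(U_n=u)\,q(C_n=c|U_n=u)$. Let $\tilde\epsilon_n$ be the total variation distance between $\law(U_n,X_n)$ and the $(u,x)$-marginal of $\tilde\alpha\otimes W$. The chain rule argument of Lemma~\ref{lem:chain}, applied to the distributions of $X$ alone, gives
\[
D\ge\tau\sum_n\Ex\,\KL\big(pr(X_n=\cdot\,|U_n)\,\|\,q(X_n=\cdot\,|U_n)\big)\ge2\tau\sum_n\tilde\epsilon_n^2 .
\]
The inversion step of Lemma~\ref{lem:transfer} shows that $\law(C_n,U_n,X_n)$ is within $(1+\Gamma)(\epsilon_n(C)+\tilde\epsilon_n)$ of $\tilde\alpha\otimes W$. The output $y_n$ is optimal under the latter distribution. Its true expected loss therefore exceeds that of $\varphi_n$ by at most $2\ell(1+\Gamma)(\epsilon_n(C)+\tilde\epsilon_n)$. Summing over $n$ and using \eqref{eq:concat} proves \eqref{eq:mask}.

No step requires $W$ to be the same at all positions. For $\tau=1$, the set $A$ is empty and $U_n=X_1^{n-1}$, so every step remains valid with $W(x|c,U_n)$ in place of $W(x|c)$.
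\end{proof}

\subsection{Tightness of the Bound}
The factor three and the square root in \eqref{eq:main} cannot be improved, even for two labels and the Hamming distance.

\begin{theorem}\label{thm:three}
Consider the Hamming case with $\mathcal C=\{0,1\}$. For each of the following statements, there are a fixed $W$ with $\Gamma=2$ and a sequence of pairs $(pr,q)$, one for each $N$, for which the statement holds for all $\tau$.
\begin{enumerate}
\item[(a)] Given $0<t<1/4$ and $\epsilon>0$: $\ E_*=E_*^\tau=t$, $\ \delta\to0$, and $\lim E_q\ge3t-8t^2-\epsilon$.
\item[(b)] Given $0<\theta<1/2$: $\ E_*=E_*^\tau=0$, $\ \limsup\delta\le3\theta^2$, and $\lim E_q=\theta$.
\end{enumerate}
\end{theorem}

In (a), the ratio $E_q/E_*$ approaches three under low Bayes error conditions. On the same examples, the masked rule attains the Bayes error in the limit, by \eqref{eq:mask}. Thus inserting the model into Bayes decision rule can be almost three times worse than another use of the same model.

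In the construction, the model infers a hidden sequence from the observations and relies on it, although that sequence carries no further information about the true labels.

\begin{lemma}\label{lem:plant}
Let $\mu(v,c',x,c)=\mu(v)\,\nu(c'|v)\,W(x|c')\,\mu(c|x)$ be a distribution on finite sets. Assume that the mutual information $I$ between $v$ and $x$ is positive, and that $\mu(c'|v,x)$ has a unique maximizer $\psi(v,x)$ whenever $\mu(v,x)>0$. Let $\delta_0=\KL(\mu(c,x)\,\|\,\mu(c)W(x|c))$ be finite. Then there are pairs $(pr,q)$ such that, in the Hamming case,
\[
\limsup_{N\to\infty}\delta\le2\delta_0,\qquad \lim_{N\to\infty}E_q=\mu\big(c\ne\psi(v,x)\big).
\]
Moreover, $pr(c_1^N|x_1^N)=\prod_n\mu(c_n|x_n)$, and $pr(x_1^N)$ is the output distribution of $W$ for some label prior.
\end{lemma}
\begin{proof}
Extend $\mu$, $\nu$ and $W$ to sequences as products. Let $M=\lceil\exp(NI-N^{2/3})\rceil$, and draw a codebook of sequences $v^1,\dots,v^M$ independently from $\mu$. Define
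\[
pr(c_1^N,x_1^N)=\mu(c_1^N|x_1^N)\,\frac1M\sum_j\mu(x_1^N|v^j),\qquad
q(c_1^N)=\frac12\mu(c_1^N)+\frac1{2M}\sum_j\nu(c_1^N|v^j).
\]
When averaging over the codebook, we may assume by symmetry that $X$ is generated from $v^1$. Then the triples $(v^1_n,X_n,C_n)$ are i.i.d.\ with law $\mu$, and they are independent of the other codewords. Let $L_j=\mu(X|v^j)/\mu(X)$. For $j\ge2$, the conditional mean of $L_j$ given $(v^1,X)$ is one. The variable $\log L_1$ has mean $NI$ and variance $O(N)$.

We bound $q$ from below by its first component and apply Jensen's inequality to the terms with $j\ge2$. The mean of $D$ over the codebook is then at most
\[
\log2+\Ex\log\Big(\frac1M\sum_jL_j\Big)+N\delta_0
\le\log2+\Ex\log\Big(1+\frac{L_1}M\Big)+N\delta_0
\le N\delta_0+O(N^{2/3}).
\]

The model posterior is a mixture of $M+1$ components. Their weights are proportional to $L_0,L_1/M,\dots,L_M/M$, where $L_0=\sum_{c_1^N}\mu(c_1^N)W(X|c_1^N)/\mu(X)$. We have $\Ex[L_0+\sum_{j\ge2}L_j/M]\le2$, while $L_1/M\to\infty$ in probability. So the posterior weight of the component of $v^1$ tends to one in probability. The marginal of this component at position $n$ is $\mu(c'|v^1_n,X_n)$, whose maximum is attained with a gap that does not depend on $N$. With probability tending to one, the model-based decision is therefore $\psi(v^1_n,X_n)$ at all positions simultaneously.

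By the law of large numbers, the fraction of errors converges to $\mu(c\ne\psi(v,x))$ in probability, and hence in mean. Its conditional expectation given the codebook is $E_q$, which therefore converges in probability to the same limit. By Markov's inequality, $D$ is at most twice its mean with probability at least $1/2$. Hence there is a sequence of codebooks with both properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) Let $W$ output its input with probability $1/2$, and an erasure symbol otherwise. Fix $s\in(1/2,1)$. Let $v\in\{0,1\}$ with $\mu(v=1)=2t/s$, and let $\nu(1|0)=0$ and $\nu(1|1)=s$. Then $c'=1$ has probability $2t$. Choose $\mu(c|x)$ to be the conditional distribution of $c'$ given $x$, so that $\delta_0=0$.

Under $pr$, each position is erased with probability $1/2$. Given $X$, an unerased label is known, and an erased label equals $1$ with probability $2t<1/2$. The Bayes decision thus depends on $X_n$ only, and $E_*=E_*^\tau=t$. At an erasure, $\psi(v,x)=v$, and $v$ is independent of $c$. Lemma~\ref{lem:plant} gives
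\[
\lim E_q=\frac12\Big[\frac{2t}s(1-2t)+\Big(1-\frac{2t}s\Big)2t\Big]=t+\frac{t-4t^2}s .
\]
This tends to $3t-8t^2$ as $s\downarrow1/2$.

(b) Let $W$ flip its input with probability $1/4$. Let $c'=v$ equal $1$ with probability $\theta$, and let $c=0$ always. Then $E_*^\tau=0$ and $\psi(v,x)=v$. Bounding the KL divergence by the $\chi^2$ divergence gives $\delta_0\le4\theta^2/3$. Apply Lemma~\ref{lem:plant}.
\end{proof}

The necessity of masking is shown in Section~\ref{sec:code}.

\section{Error Bound for Sequence Priors}
We now compare $E_q$ with $E_*$ itself, without masking and without a constant factor. As in the treatment of class priors in \cite{yang25}, this section uses the Hamming distance and a perfect AM,
\[
pr(c_1^N,x_1^N)=pr(c_1^N)\prod_nW(x_n|c_n).
\]
Then $D$ is the divergence between the two priors, which remain arbitrary. In addition to \eqref{eq:gamma}, we assume $\omega=\min_{c,x}W(x|c)>0$.

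\subsection{Improvement by the Square Root of the Length}
\begin{theorem}\label{thm:sqrt}
If $E_*\le t$ and $\Delta_q>0$, then
\begin{equation}\label{eq:sqrt}
D+5\sqrt D\ \ge\ \frac{\omega^2\sqrt N}{2\Gamma^2}\cdot\frac{\Delta_q^2}{\Delta_q+2t}.
\end{equation}
In particular, for fixed $W$, $D=o(\sqrt N)$ implies $\Delta_q\to0$.
\end{theorem}

The bound $D\ge h_t(\Delta_q)$ needs $D=o(1)$ for the same conclusion.

Let $X_{\setminus n}$ denote all observations except $X_n$. Let $a_n$ and $b_n$ be the true and model distributions of $X_n$ given $X_{\setminus n}$, and put
\[
S=\sum_n\Ex\,\KL(a_n\|b_n).
\]
Two-sided conditional quantities of this kind were studied in \cite{erasure}. The main step is to bound $S$ by $D$.

\begin{lemma}\label{lem:reverse}
$S\le\sqrt N\,(D+5\sqrt D)/\omega$.
\end{lemma}
\begin{proof}
Fix a symbol $x_0\in\mathcal X$ and define
\[
\xi_n(c_1^N,x_1^N)=\frac{\mathbf 1\{x_n=x_0\}}{W(x_0|c_n)}-1,\qquad \xi=\sum_n\xi_n .
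\]
Given the labels, under either $pr$ or $q$, the $\xi_n$ are independent and centered, and each lies in an interval of length at most $1/\omega$.

Draw $C'$ from $q(\cdot|X)$. Bayes' formula gives $q(c_n|X)=q(c_n|X_{\setminus n})W(X_n|c_n)/b_n(X_n)$, and similarly for $pr$. Hence
\[
\Ex[\xi_n(C',X)|X]=\frac{\mathbf 1\{X_n=x_0\}}{b_n(x_0)}-1,\qquad
\Ex[\xi_n(C,X)|X]=\frac{\mathbf 1\{X_n=x_0\}}{a_n(x_0)}-1 .
\]
Let $f=\log(pr(X)/q(X))$ and $r_n=a_n(x_0)/b_n(x_0)$. The variable $f$ equals $\log(a_n(X_n)/b_n(X_n))$ plus a function of $X_{\setminus n}$. Conditioning on $X_{\setminus n}$, we obtain
\[
\Ex\,\xi_n(C',X)=\Ex[r_n-1],\qquad
\Ex[\xi_n(C,X)f]=\Ex\big[\log r_n-\KL(a_n\|b_n)\big].
\]
Since $r-1-\log r\ge0$, subtracting and summing over $n$ gives
\begin{equation}\label{eq:identity}
S\le\Ex\,\xi(C',X)-\Ex[\xi(C,X)f].
\end{equation}

For the first term, Hoeffding's lemma gives $\log\Ex_q e^{\lambda\xi}\le\lambda^2N/(8\omega^2)$ for $\lambda>0$. The variational formula for the KL divergence gives $\lambda\,\Ex\,\xi(C',X)\le J(C')+\log\Ex_qe^{\lambda\xi}$; see \cite{blm} for both facts. Using $J(C')\le D$ and optimizing $\lambda$,
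\begin{equation}\label{eq:first}
\Ex\,\xi(C',X)\le\sqrt{ND/2}\,/\omega .
\end{equation}

For the second term, write $f=g-h$, where
\[
g=\log\frac{pr(C)}{q(C)},\qquad h=\log\frac{pr(C|X)}{q(C|X)} .
\]
Each $Z\in\{f,g,h\}$ satisfies $\Ex e^{-Z}\le1$ and $\Ex Z\le D$. Let $Z_+$ and $Z_-$ be its positive and negative parts. The inequality $Z_-^2/2\le e^{-Z}-1+Z$ gives $\Ex Z_-^2\le2D$. In particular, $\Ex g_+\le D+\sqrt{2D}$.

We have $|f|\le g_++h_-+f_-$ and $\Ex[\xi(C,X)^2|C]\le N/\omega^2$. For the term with $g_+$, we condition on $C$, of which $g$ is a function. For the other two terms, we use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:second}
\Ex|\xi(C,X)f|\le\frac{\sqrt N}\omega\big(D+3\sqrt{2D}\big).
\end{equation}
Insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:identity}, and note that $3\sqrt2+1/\sqrt2<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
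Fix $n$ and $X_{\setminus n}$. Let $\pi$ and $\pi'$ be the true and model distributions of $C_n$ given $X_{\setminus n}$, and let $s=\|\pi-\pi'\|_1$. Their images under $W$ are $a_n$ and $b_n$. By \eqref{eq:gamma} and Pinsker's inequality, $s^2\le2\Gamma^2\KL(a_n\|b_n)$.

For $X_n=x$, let $c_*$ and $c_q$ be the Bayes and model-based decisions at position $n$, and let
\[
\gamma_n=pr(C_n=c_*|X)-pr(C_n=c_q|X)\ge0 .
\]
Since $\pi'(c_q)W(x|c_q)\ge\pi'(c_*)W(x|c_*)$,
\[
a_n(x)\gamma_n\le\sum_c|\pi(c)-\pi'(c)|\,W(x|c).
\]
The right-hand side is at most $s$, and its sum over $x$ equals $s$. As $a_n(x)\ge\omega$, it follows that $\Ex[\gamma_n^2|X_{\setminus n}]\le s^2/\omega$.

If $c_q\ne c_*$, their true posterior probabilities sum to at most one. Hence, in all cases,
\[
\mathbf 1\{c_q\ne c_*\}\le\gamma_n+2\big(1-pr(C_n=c_*|X)\big).
\]
Averaged over $n$ and $X$, the right-hand side is $\Delta_q+2E_*$, and $\gamma_n$ averages to $\Delta_q$. Since $\gamma_n=0$ when $c_q=c_*$, the Cauchy--Schwarz inequality gives
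\[
\Delta_q^2\le(\Delta_q+2t)\,\frac1N\sum_n\Ex\gamma_n^2\le(\Delta_q+2t)\,\frac{2\Gamma^2S}{\omega N}.
\]
Lemma~\ref{lem:reverse} completes the proof.
\end{proof}

\subsection{Tightness of the Bound and Necessity of Masking}\label{sec:code}
\begin{theorem}\label{thm:code}
Let $W$ be as above, with at least two labels. There is a constant $e_0>0$ such that, for every $\beta>0$, there are $K$ and $N_0$ with the following property. For all $N\ge N_0$, $\tau\in[0,1/2]$ and $\theta\in[N^{-1/2},1]$, there are true and model priors with
\[
E_q\ge e_0\theta/2,\qquad E_*^\tau\le\beta E_q,\qquad D\le K\theta\,(\tau N+\sqrt N).
\]
\end{theorem}

For $\tau=0$ and $\beta\le1/2$, these examples have $E_*\le\Delta_q$ and $D=O(\sqrt N\Delta_q)$, and $\Delta_q$ has order $\theta$ by Theorem~\ref{thm:sqrt}. Thus \eqref{eq:sqrt} is tight up to a constant under low Bayes error conditions, at every order of $\Delta_q$ between $N^{-1/2}$ and $1$.

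For $\theta=1$, $\beta=1/6$ and $N\ge\tau^{-2}$, they have $E_q-3E_*^\tau\ge e_0/4$ and $\delta=O(\tau)$. Thus no remainder that vanishes with $\delta$ uniformly in $\tau$ is possible in \eqref{eq:main}.

The proof places the true prior just below a decoding threshold and the model prior just above it. It uses the standard threshold decoding and soft covering estimates \cite{hanverdu,cuff}, which we include for completeness.

\begin{proof}
Use two labels, $0$ and $1$. Let $\mu$ be the joint law of a uniform label and its observation, extended to sequences as a product. Its mutual information $I$ and its Bayes error $e_0=\frac12\sum_x\min\{W(x|0),W(x|1)\}$ are positive. Let
\[
i(c_1^N;x_1^N)=\sum_n\log\frac{W(x_n|c_n)}{\mu(x_n)} .
\]
Each summand is bounded in absolute value by $B=\log(1/\omega)$. Choose $\epsilon>0$ with $\epsilon+\epsilon/\beta\le e_0/2$, and $\lambda>0$ with $B^2/\lambda^2\le\epsilon/2$. Set
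\[
M=\big\lceil e^{(1-\tau)NI-2\lambda\sqrt N}\big\rceil,\qquad L=\big\lceil e^{\tau NI+4\lambda\sqrt N}\big\rceil .
\]
Draw $L$ lists of $M$ independent uniform binary sequences. Let $P_j$ be the empirical distribution of list $j$, let $\bar P=\frac1L\sum_{j=1}^LP_j$, and let $P_0$ be the point mass at $0^N$. For a uniformly chosen $j\in\{1,\dots,L\}$, take the true prior $(1-\theta)P_0+\theta P_j$ and the model prior $(1-\theta)P_0+\theta\bar P$. Since $\bar P\ge P_j/L$, convexity gives $D\le\theta\log L$, as required. Below, means are taken over the lists and $j$, and $N$ is large.

\emph{Masked Bayes error.} At position $n$, a rule may also mask the positions $1,\dots,n$ at random, because randomization does not lower the minimum in \eqref{eq:masked}. It therefore suffices to recover the whole sequence when every position is masked with probability $\tau$.

First decide between $0^N$ and a sequence from the list, using the frequency of a symbol $x$ with $W(x|0)\ne\mu(x)$. By Chebyshev's inequality, the mean error of this test is $O(1/N)$. In the second case, output a sequence in list $j$ for which $i$, summed over the unmasked positions, exceeds $\zeta=(1-\tau)NI-\lambda\sqrt N$. By Chebyshev's inequality, the correct sequence fails this test with probability at most $B^2/\lambda^2$. Any other sequence has a likelihood ratio of mean one, so it passes with probability at most $e^{-\zeta}$. The mean of $E_*^\tau$ is thus at most
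\[
O(1/N)+\theta\big(B^2/\lambda^2+2e^{-\lambda\sqrt N}\big)\le\epsilon\theta .
\]

\emph{Model-based error.} The model-based rule does not depend on $j$. Averaged over $j$, its error is therefore at least $\theta$ times the Bayes error for the prior $\bar P$.

Fix $n$, and compare the law of $(C_n,X)$ under $\bar P$ with its law under $\mu$. At a point $(c,x_1^N)$, their ratio is the average of $ML$ independent variables of mean one, one for each drawn sequence $\tilde c$:
\[
\Lambda=\frac{\mathbf 1\{\tilde c_n=c\}\,e^{i(\tilde c;x_1^N)}}{\mu(c|x_n)}\le\frac2\omega\,e^{i(\tilde c;x_1^N)} .
\]
Split $\Lambda$ according to whether $i\le NI+\lambda\sqrt N$. Since $ML\ge e^{NI+2\lambda\sqrt N}$, the average of the lower parts has variance at most $(2/\omega)e^{-\lambda\sqrt N}$. The mean of the upper part, integrated against $\mu$, is $\mu(i>NI+\lambda\sqrt N)\le B^2/\lambda^2$. The mean total variation distance between the two laws is therefore at most
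\[
B^2/\lambda^2+\tfrac12\sqrt{2/\omega}\;e^{-\lambda\sqrt N/2}\le\epsilon .
\]
Under $\mu$, every rule misclassifies $C_n$ with probability at least $e_0$. Hence the mean of $E_q$ is at least $\theta(e_0-\epsilon)$.

It follows that $E_q-E_*^\tau/\beta$ has mean at least $e_0\theta/2$. Any choice of the lists and of $j$ that attains at least this value has the stated properties.
\end{proof}

\section{The Relation between Word Error Rate and Perplexity}\label{sec:ppl}
\subsection{Error Bound in Terms of Perplexity}
We return to the Levenshtein case. Let $\rho=\Ex|T(C)|/N>0$ be the number of reference words per position. Dividing an error by $\rho$ gives the corresponding WER. The perplexity of an LM $q(w)$ on transcripts is defined by
\[
\log\PPL_q=-\frac1{\rho N}\,\Ex\log q(T(C)),
\]
and $\PPL_*$ denotes the perplexity of the true LM.

Suppose that $pr$ and $q$ differ only in the LM. That is, they share the emissions $W$ and an alignment model $a(c_1^N|w)$, which is supported on the sequences with $T(c_1^N)=w$. The shared factors cancel in $D$, so $\delta=\rho\log(\PPL_q/\PPL_*)$. Inserting this into \eqref{eq:main} gives the following result.

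\begin{corollary}\label{cor:ppl}
For every true LM, every model LM and every $0<\tau\le1$,
\[
\WER_q\le3\,\WER_*^\tau+2\ell(1+\Gamma)\sqrt{\frac2{\rho\tau}\log\frac{\PPL_q}{\PPL_*}} .
\]
\end{corollary}

The corollary also holds for a random length $N$, with all totals divided by $\Ex N$. To see this, apply \eqref{eq:main} conditionally on $N$. The conditional divergences $D_N$ satisfy $\Ex D_N\le D$, and hence $\Ex\sqrt{ND_N}\le\sqrt{D\,\Ex N}$.

A bound that is linear in $\log\PPL$ was proposed in \cite{yang25}, for the Hamming distance and one word per position. In that setting, $\delta=\log(\PPL_q/\PPL_*)$, and Theorem~\ref{thm:sqrt} gives
\[
\Delta_q\le\kappa+\sqrt{2t\kappa},\qquad \kappa=\frac{2\Gamma^2}{\omega^2}\big(\sqrt N\,\delta+5\sqrt\delta\big).
\]
With PPL normalized per word, the slope obtained from \cite{yang25} has order $N$. By Theorem~\ref{thm:code}, the correct worst-case order is $\sqrt N$.

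\subsection{Error Bound for Stationary Speech}
For a stationary true distribution, neither masking nor position-wise scoring is needed in the limit.

\begin{corollary}\label{cor:stat}
Let $(C_n,X_n)_{n\ge1}$ be stationary, and let $R_m$ be the Bayes expected number of word errors on the first $m$ positions, given $X_1^m$. Then $E_\infty=\lim_m R_m/m$ exists. For each $N$, let $q$ be a model whose emissions, which may depend on the past observations, satisfy \eqref{eq:gamma} with a common $\Gamma$. Put $\bar\delta=\limsup_N\delta$. Then, for every $m\ge1$,
\[
\limsup_{N\to\infty}E_q\le3\,\frac{R_m+\sigma}m+4\ell(1+\Gamma^m)\sqrt{2m\bar\delta}.
\]
Consequently, for each $\epsilon>0$ there is a $\delta_1>0$, depending on the models only through $\Gamma$, such that $\bar\delta\le\delta_1$ implies $\limsup_NE_q\le3E_\infty+\epsilon$.
\end{corollary}
\begin{proof}
Concatenating decisions gives $R_{m+k}\le R_m+R_k+\sigma$. So $R_m+\sigma$ is subadditive, and the limit exists.

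Group the positions into $N'=\lceil N/m\rceil$ blocks, and treat each block as one position. Applying \eqref{eq:gamma} successively, from the last observation of a block to the first, shows that the block emissions satisfy \eqref{eq:gamma} with $\Gamma^m$. An optimal transcript for a block has at most $2m\ell$ words, because any longer string is worse than the empty string.

Apply \eqref{eq:main} to the blocks, with $\tau=1$ and with $2m\ell$ in place of $\ell$. Decoding each full block from its own observations costs $R_m$, and a final short block costs at most $m\ell$. Therefore
\[
NE_q\le3\big(N'(R_m+\sigma)+m\ell\big)+4m\ell(1+\Gamma^m)\sqrt{2N'D}.
\]
Divide by $N$ and let $N\to\infty$. For the last claim, choose first $m$ and then $\delta_1$.
\end{proof}

\section{Conclusion}
For models with linearly independent emissions, the CE per token bounds the Levenshtein error of the model-based decision rule, independently of the sequence length and for every LM. The bound is three times a masked Bayes error plus a square-root term. The factor and the exponent are optimal, and masking during decoding removes the factor. For a perfect AM and the Hamming distance, a total divergence of $o(\sqrt N)$ guarantees a vanishing error mismatch, whereas a divergence of order $\sqrt N$ does not.

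Two questions remain open. The examples attaining the factor three have a small acoustic mismatch and a true distribution that varies with $N$, so they do not show that the factor is optimal in the special cases of Corollaries~\ref{cor:ppl} and~\ref{cor:stat}. Moreover, our bounds describe the worst case, and they do not derive the empirical power law of \cite{klakow} for typical LMs.

\end{document}
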